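\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bm}{\boldsymbol}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}

\title{ParaRNN on Long Sequences: Matching Prediction Error Bounds in Width, Depth and Sequence Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent networks are designed for long sequences, yet the prediction error bound of \cite{cai} for the Parallelized RNN (ParaRNN) treats the sequence length $T$ as a constant. We determine the worst-case error of their least squares estimator up to factors that do not depend on $T$. Let the regression function be a $\beta$-H\"older function of $m$ unknown lags or linear recurrence features. If the block size is bounded and the depth $L$ is at most polynomial in the width $d$, then, above size thresholds free of $T$, the excess risk from $N$ sequences has the exact order
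\[
(d^2L^2\log d)^{-2\beta/m}+\rho\big(d^2L(L\log d+T)/N\big),
\]
where $\rho$ is an explicit function determined by the tails of the response. For fixed $T$, the factor $(\log N)^{10}$ in the known rate becomes $(\log N)^{4\beta/(2\beta+m)}$. This power is sharp for these architectures, and the factor disappears when the response is conditionally sub-exponential. In the latter case, for $T\asymp N^\gamma$, ParaRNN attains the minimax rate $N^{-2\beta/(2\beta+m)}$ when $\gamma<m/(4\beta+2m)$. For larger $\gamma<1$ its best rate is exactly $(T/N)^{4\beta/(4\beta+m)}$.
\end{abstract}
\textit{Keywords}: diverging sequence length, lower bound, metric entropy, nonparametric regression, recurrent neural network

\section{Introduction}
Time-dependent data often arrive as long records, and a recurrent neural network (RNN) can read a record of any length with a fixed number of parameters. This does not mean that length is statistically free. Every time step is another nonlinear operation, and it can be used to fit noise. A regression theory for recurrent models should therefore say how the error depends on the length $T$, together with the width $d$, the depth $L$ and the sample size $N$.

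\cite{cai} introduced ParaRNN, whose recurrent matrices are block diagonal with blocks of size $d_s$. Their main statistical result (Theorem 5 and Corollary 1) concerns a $\beta$-H\"older regression function of $D=\din T$ variables and a sub-exponential response. It bounds the excess risk of least squares by $N^{-2\beta/(2\beta+D)}(\log N)^{10}$. The network must have width above $3^D$ and depth above $6D$, and the case of diverging $T$ is left open. The proof follows \cite{jiao} in unrolling the recurrence into a feedforward neural network (FNN). This produces an entropy bound proportional to $T^4d^2L^2$, up to logarithms, and \cite{jiao} ask whether that dependence on $T$ is tight.

More is known about FNNs. After work of \cite{lu}, \cite{shen}, \cite{siegel}, \cite{ou} and \cite{yang}, \cite{nagler} proved the approximation rate $(d^2L^2\log d)^{-\beta/D}$ for every $\beta>0$. He deduced the rate of \cite{stone}, with no logarithm, for networks with bounded weights and independent Gaussian noise. That result does not settle the ParaRNN problem, for two reasons. First, it does not measure the cost of recurrence. \cite{koiran} place the VC dimension of piecewise polynomial recurrent networks with $w$ weights between $wT$ and $w^2T$, but these bounds do not separate width, depth and block size. Second, \cite{cai} allow arbitrary weights and restrict only the marginal law of the response. The conditional variance may then be unbounded, which is excluded even in the heavy-tailed analyses of \cite{kuchibhotla} and \cite{fan}.

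This paper has three contributions. (i) ParaRNN is shown to reach the approximation rate of the best FNNs under conditions on width and depth that do not involve $T$. (ii) Its statistical complexity is identified as $d^2L(L\log d+T)$ for bounded block size and polynomial depth. For vanilla RNNs it is $d^2L(L+T)\log d$ when $L$ and $T$ are polynomial in $d$. Thus the true dependence on $T$ is linear. (iii) The prediction error bound of \cite{cai} is replaced by matching upper and lower bounds for the same estimator. These give its exact logarithmic factor, and the sequence length at which it loses the classical rate. Section~\ref{sec:motivation} sets up the problem, Section~\ref{sec:theory} states the bounds, Section~\ref{sec:extension} applies them to long sequences, and Section~\ref{sec:conclusion} lists what remains open. The Supplementary Material contains all proofs.

\section{Motivation}\label{sec:motivation}
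\subsection{The ParaRNN Function Class}
Let $\sigma(x)=\max\{x,0\}$, and let $d_s$ be an even divisor of $d$. On an input $\bm X=(\bm x_1,\dots,\bm x_T)\in\R^{\din\times T}$, a ParaRNN sets $\bm h_{t,0}=\bm P\bm x_t$ and $\bm h_{0,l}=\bm 0$, and computes
\begin{equation}\label{eq:net}
\bm h_{t,l}=\sigma(\bm W_{h,l}\bm h_{t-1,l}+\bm W_{x,l}\bm h_{t,l-1}+\bm b_l)\in\R^d,\qquad 1\le t\le T,\quad 1\le l\le L.
\end{equation}
Each $\bm W_{h,l}$ is block diagonal with $d_s\times d_s$ blocks, and $d_s=d$ gives a vanilla RNN. The scalar output at time $t$ is $\bm Q\sigma(\bm W_f\bm h_{t,L}+\bm b_f)$. Fix $U\ge1$. We write $\F$ for the class of time-$T$ outputs of those networks whose outputs lie in $[-U,U]$ for all inputs and all times. This is the class $\F^{(T)}_{\din,1,d,d_s,L,U}$ of \cite{cai}. Its weights are unrestricted.

\subsection{Regression Functions with Long Memory}
A general smooth function of $\din T$ variables cannot be learned from a sample whose size is polynomial in $T$. We therefore separate the length of the input from the number of quantities that matter. The following definition is modeled on the recurrence features of \cite{cai}.

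\begin{definition}[Feature]
A feature is a map $\psi:[0,1]^{\din\times T}\to[0,1]$ of the form
\[
\psi(\bm X)=a_0+\bm a^\top\bm s_{t_0},\qquad \bm s_t=\bm A\bm s_{t-1}+\bm B\bm x_t\in\R^2,\qquad \bm s_0=\bm 0,
\]
for some $1\le t_0\le T$, $a_0\in\R$, $\bm a\in\R^2$, $\bm A\in\R^{2\times2}$ and $\bm B\in\R^{2\times\din}$.
\end{definition}

Taking $\bm A=\bm 0$ shows that every entry of $\bm X$ is a feature. Other choices give exponentially weighted sums and damped oscillations, which depend on the whole past.

\begin{definition}[Target class]
Write $\beta=k+\omega$ with an integer $k\ge0$ and $\omega\in(0,1]$. The ball $\mathcal H^\beta([0,1]^m,U)$ consists of the functions $g$ with
\[
\sum_{|\alpha|\le k}\|\partial^\alpha g\|_\infty+\sum_{|\alpha|=k}\sup_{y\ne y'}\frac{|\partial^\alpha g(y)-\partial^\alpha g(y')|}{\|y-y'\|_2^\omega}\le U.
\]
For $1\le m\le\din T$, let $\mathcal H_m$ be the set of functions $g(\psi_1,\dots,\psi_m)$, where $g$ is in this ball and $\psi_1,\dots,\psi_m$ are features.
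\end{definition}

The features are not known to the statistician. For $m=\din T$, the class $\mathcal H_m$ contains the H\"older class of \cite{cai}. Our lower bounds use only features that are entries of $\bm X$, so all results for $m=\din T$ also hold for their class.

\section{Theoretical Justifications}\label{sec:theory}
We call $(d,d_s,L)$ \emph{admissible} if $d\ge2\din+n_\beta$ and $L\ge n_\beta$, where $n_\beta$ is a sufficiently large integer depending only on $\beta$. The letters $c,C$ denote positive absolute constants unless stated otherwise, and $C_\beta$ depends only on $\beta$. The bounds involve two pairs of quantities:
\begin{align*}
V_0&=d^2L^2\log d, & \bar V_0&=d^2L^2\min\{d,\log(dL)\},\\
V_T&=d^2L\,(L\log d+T\log d_s), & \bar V_T&=d^2L\,\big(L\log(dL)+T\min\{d_s,\log(dLT)\}\big).
\end{align*}
Always $V_0\le\bar V_0$ and $V_T\le\bar V_T$. If $d_s$ is bounded and $L$ is at most polynomial in $d$, the two members of each pair have the same order, uniformly in $T$.

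\subsection{Approximation Theory}
\begin{theorem}[Approximation error]\label{thm:approx}
For every admissible architecture and every $f\in\mathcal H_m$, there is $\phi\in\F$ such that
\[
\sup_{\bm X\in[0,1]^{\din\times T}}|\phi(\bm X)-f(\bm X)|\le C_\beta\,U\,m^{\omega/2}\,V_0^{-\beta/m}.
\]
\end{theorem}

For $m=D=\din T$, Theorem 3 of \cite{cai} gives the rate $\{dL/(\log d\log L)\}^{-2\beta/D}$. If $d$ and $L$ exceed thresholds depending on $T$, the better rate $V_0^{-\beta/D}$ can also be obtained by applying their embedding of FNNs to the network of \cite{nagler}. What Theorem~\ref{thm:approx} adds is that the thresholds involve neither $T$ nor $m$. This is needed when $T$ diverges. \cite{song} proved universal approximation by RNNs at a width independent of $T$, and Theorem~\ref{thm:approx} supplies a rate at such a width.

\subsection{Non-Asymptotic Prediction Error Bounds}
Let $(\bm X_i,z_i)$, $1\le i\le N$, be independent copies of $(\bm X,z)$, where $\bm X$ has an arbitrary law on $[0,1]^{\din\times T}$. Put $f_0(\bm X)=\E[z\mid\bm X]$, and let $\|\cdot\|$ be the $L^2$ norm under the law of $\bm X$. The excess prediction error of $\phi$ is $\|\phi-f_0\|^2$. Since a minimum need not be attained, we let $\widehat f\in\F$ be any measurable estimator with
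\begin{equation}\label{eq:erm}
\sum_{i=1}^N\{\widehat f(\bm X_i)-z_i\}^2\le\inf_{\phi\in\F}\sum_{i=1}^N\{\phi(\bm X_i)-z_i\}^2+\frac1{32}.
\end{equation}
Both the upper and the lower bounds hold for every such choice.

\begin{assumption}\label{ass}
For some $\kappa\ge1$, one of the following conditions holds. Each comes with a function $\rho$ on $(0,1]$, extended by $\rho(v)=\rho(1)$ for $v>1$.
\begin{center}
\begin{tabular}{lll}
\textup{(C)} & $\E[e^{|z|/\kappa}\mid\bm X]\le3$ almost surely, & $\rho(v)=v$;\\[2pt]
\textup{(E)} & $\E e^{|z|/\kappa}\le3$, & $\rho(v)=v\log^2(e^2/v)$;\\[2pt]
\textup{(M)} & $\E|z|^q\le\kappa^q$ for a given $q\ge2$, & $\rho(v)=v^{q/(q+2)}$.
\end{tabular}
\end{center}
\end{assumption}

Condition (E) is Assumption 1 of \cite{cai}. Condition (C) covers bounded responses and Gaussian noise. The exponent in (M) is the one found by \cite{audibert} for the aggregation of finitely many functions.

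\begin{theorem}[Estimation error]\label{thm:est}
Fix an admissible architecture and one case of Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] If $|f_0|\le U$, then
\[
\E\|\widehat f-f_0\|^2\le4\inf_{\phi\in\F}\|\phi-f_0\|^2+C(U+\kappa)^2\,\rho\Big(\frac{\bar V_T}{N}\Big\{1+\frac{\log N}{\log(dLT)}\Big\}\Big).
\]
\item[(ii)] Some distribution with $f_0=0$ satisfies the assumption and has $\E\|\widehat f-f_0\|^2\ge c\,\rho(V_T/N)$.
\end{itemize}
\end{theorem}

The block structure enters part (i) as follows. Given the layer below, a unit depends only on the past of its own block. About $\log(dLT)/d_s$ time steps can therefore be counted at the price of one. Part (ii) holds because a single $2\times2$ block can iterate the tent map, which reads one new bit of a stored number at every time step.

Let $\Err(d,d_s,L)$ be the supremum of $\E\|\widehat f-f_0\|^2$ over all distributions that have $f_0\in\mathcal H_m$ and satisfy the chosen case of Assumption~\ref{ass}. Our main result follows.

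\begin{theorem}[Prediction error]\label{thm:main}
For all $N$ and $T$ and every admissible architecture,
\[
c'\big\{\bar V_0^{-2\beta/m}+\rho(V_T/N)\big\}\le\Err(d,d_s,L)\le C_\beta(U+\kappa)^2\big\{m^\omega V_0^{-2\beta/m}+\rho(\bar V_T/N)\big\},
\]
where $c'>0$ depends only on $\beta,m,U$. In particular, if $d_s\le A$ and $L\le d^A$, then
\begin{equation}\label{eq:exact}
\Err(d,d_s,L)\asymp(d^2L^2\log d)^{-2\beta/m}+\rho\Big(\frac{d^2L(L\log d+T)}{N}\Big),
\end{equation}
with constants depending only on $\beta,m,U,\kappa,A$.
\end{theorem}

Unlike Theorem 5 of \cite{cai}, this needs no lower bound on $N$. Balancing the two terms for fixed $T$ gives the sharp form of their Corollary 1, which is the case $m=\din T$ under (E).

\begin{corollary}\label{cor:fixed}
Fix $T,\din,m,\beta,U,\kappa$ and $A\ge1$. The infimum of $\Err$ over admissible architectures with $L\le d^A$ has the exact order $N_*^{-2\beta/(2\beta+m)}$, where
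\[
N_*=N\ \text{ under (C)},\qquad N_*=N/\log^2N\ \text{ under (E)}.
\]
This order is attained, for any block size, when $V_0\asymp N_*^{m/(2\beta+m)}$. Under (M) the exact order is $N^{-2\beta/(2\beta+m+4\beta/q)}$. Under (E), every admissible architecture, whatever its depth, has $\Err\gtrsim(\log N/N)^{2\beta/(2\beta+m)}$.
\end{corollary}

Thus the power $10$ of the logarithm can be lowered to $4\beta/(2\beta+m)$, but it cannot be lowered to zero under the original assumption. Under (C), the rate that \cite{nagler} proved for FNNs holds with unbounded weights and heteroscedastic sub-exponential noise.

\section{Extension to Long Sequences and Vanilla RNNs}\label{sec:extension}
The constants in Theorem~\ref{thm:main} do not depend on $T$, so the length may grow with the sample size.

\begin{corollary}\label{cor:long}
Fix $\din,m,\beta,U,\kappa$ and assume (C). Let $T\asymp N^\gamma$ with $0\le\gamma<1$, and put $\gamma_*=m/(4\beta+2m)$. Taking the infimum over all admissible architectures,
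\[
\inf\Err(d,d_s,L)\asymp
\begin{cases}
N^{-2\beta/(2\beta+m)}, & \gamma<\gamma_*,\\
(T/N)^{4\beta/(4\beta+m)}, & \gamma>\gamma_*.
\end{cases}
\]
The first rate is minimax optimal among all estimators. Both are attained with $d_s=2$: the first by $L\asymp N^\gamma$ and $d\asymp N^{\gamma_*-\gamma}/\sqrt{\log N}$, and the second by bounded $d$ and $L\asymp(N/T)^{m/(4\beta+m)}$.
\end{corollary}

For fixed $T$, \cite{cai} may take $d=N^{\eta+o(1)}$ and $L=N^{\gamma_*-\eta+o(1)}$ with any $\eta\in[0,\gamma_*]$. Long sequences remove this freedom. Since $V_T\gtrsim d^2LT$, Theorem~\ref{thm:main} shows that every $\eta>\gamma_*-\gamma$ misses the classical rate by a power of $N$. If $T\gtrsim N$, no sequence of admissible architectures is uniformly consistent.

Theorem~\ref{thm:main} is also sharp for vanilla RNNs. If $d_s=d$ and $L,T\le d^A$, then $\bar V_0\asymp V_0$ and $\bar V_T\asymp V_T$, so that
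\[
\Err(d,d,L)\asymp(d^2L^2\log d)^{-2\beta/m}+\rho\big(d^2L(L+T)\log d/N\big).
\]
Compare this with \eqref{eq:exact}. Small blocks leave the approximation term unchanged, and they divide the argument of $\rho$ by a factor of order $\log d$ once $T\ge L\log d$. This gives a statistical reason for the default $d_s=2$ recommended by \cite{cai}.

\section{Conclusion and Discussion}\label{sec:conclusion}
We have found the worst-case prediction error of ParaRNN least squares as a function of width, depth, sequence length and sample size. Depth improves approximation and increases the estimation error. In the worst case, length only increases the estimation error.

Three limitations remain. First, the two sides of Theorem~\ref{thm:main} can differ by logarithmic factors when the depth is superpolynomial in the width or the block size grows. The gap for very deep networks is open for FNNs as well \citep{nagler}. At $\gamma=\gamma_*$ our bounds differ by at most a factor $\log N$. Second, the lower bounds are worst-case statements. They use discrete designs depending on $N$, and they rely on the weights being unrestricted. Third, the sequences are independent of one another. Estimation from a single trajectory is not treated here.

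\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}
Section~\ref{app:approx} proves Theorem~\ref{thm:approx}, Section~\ref{app:est} proves Theorem~\ref{thm:est}, and Section~\ref{app:main} proves Theorem~\ref{thm:main} and the corollaries. The depth of an FNN is its number of hidden layers, and its output layer is affine.

\section{Proof of the Approximation Error Bound}\label{app:approx}
\subsection{Univariate Networks}
For an integer $b\ge2$, let $Z_b:[0,1]\to[0,1]$ be the piecewise linear function with knots $e/b$ and values $Z_b(e/b)=e\bmod2$. It is a linear combination of the $b$ functions $\sigma(y-e/b)$, $0\le e<b$. The next lemma collects known facts.

\begin{lemma}\label{lem:uni}
There is an absolute integer $c_0\ge8$ such that, for all integers $W,\ell\ge c_0$, a univariate FNN of width $W$ and depth $\ell$ can do each of the following.
\begin{itemize}
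\item[(a)] Given an integer $n\le W^{\ell/c_0}$ and a tolerance $\delta\in(0,1)$, return $\lfloor y\rfloor$ for every $y\in[0,n)$ whose fractional part is at most $1-\delta$.
\item[(b)] Approximate $y^2$ on $[-1,1]$ within $W^{-\ell/c_0}$.
\item[(c)] Approximate a given $\lambda$-Lipschitz function on $[0,1]$ within $c_0\lambda/(W^2\ell^2\log W)$.
\item[(d)] Represent, on a compact interval, a given continuous piecewise linear function with at most $W^2\ell/c_0$ breakpoints.
\end{itemize}
\end{lemma}

\begin{proof}
Part (c) is Theorem 1.1 of \cite{shen} in dimension one and the uniform norm. Part (d) goes back to \cite{daubechies}. It follows from Lemma 4.2 of \cite{yang}, which represents $6W^2\ell$ breakpoints with width $6W+2$ and depth $2\ell$.

For (a) and (b), put $b=\lfloor W/2\rfloor$. Let $a_i=b^i\lfloor y/b^i\rfloor$, so that $a_\ell=0$ and
\[
a_i=a_{i+1}+b^i\sum_{e=1}^{b-1}1\{v_e\ge0\},\qquad v_e=y-a_{i+1}-eb^i.
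\]
For the inputs in (a) we have $v_e\notin(-\delta,0)$, so the indicator equals $\{\sigma(v_e+\delta)-\sigma(v_e)\}/\delta$. One layer of width $2b$ therefore maps $(y,a_{i+1})$ to $(y,a_i)$.

Part (b) is the construction of \cite{yarotsky} and \cite{lu}. Let $G(y)=y(1-y)$, and let $I$ be its piecewise linear interpolant at the points $e/b$. Then $G=I+b^{-2}G\circ Z_b$. Iterating $\ell$ times approximates $G$ within $b^{-2\ell}/4$ with width $b+1$, and $(2y-1)^2=1-4G(y)$.
\end{proof}

\subsection{Evaluating Formulas with a ParaRNN}
A \emph{formula} is a finite rooted tree whose leaves are features. Each internal node applies a univariate FNN to an affine combination of the values of its children, and the value of the formula is that of its root. Each node $v$ has a \emph{budget} of integers $W_v,\ell_v\ge4$. At an internal node these bound the width and depth of its FNN. The serial evaluation below uses the register idea of \cite{kidger} and \cite{song}.

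\begin{lemma}\label{lem:sim}
The value of a formula of height at most $h$, clipped to $[-U,U]$, agrees on $[0,1]^{\din\times T}$ with a member of $\F$ if either
\begin{itemize}
\item[(i)] $d\ge\din+1+\sum_vW_v$ and $L\ge1+(h+1)\max_v\ell_v$, or
\item[(ii)] $d\ge\din+1+h+\max_vW_v$ and $L\ge1+\sum_v\ell_v$.
\end{itemize}
\end{lemma}

\begin{proof}
The first layer computes $\bm x_t$ and the clock $t$. The clock is a unit with recurrent weight one and bias one. All later layers copy these $\din+1$ nonnegative numbers. Any other quantity is bounded on the cube, so one unit can copy it after a large constant has been added.

A feature can be computed with four layers of two units. The first computes $e_t=\sigma(2-t)=1\{t=1\}$. The second computes
\[
\bm k_t=\sigma\big(\bm A\bm k_{t-1}+\bm B\bm x_t+a\bm 1-a(1-e_t)\bm A\bm 1\big),\qquad \bm k_0=\bm 0.
\]
For a large constant $a$, induction gives $\bm k_t=\bm s_t+a\bm 1$ for $1\le t\le T$. Let $y_t$ be an invertible affine rescaling of $\bm a^\top\bm s_t$, the same for all $t$, that always lies in $[0,1]$. The third layer computes the two terms of
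\[
\sigma(y_t+t_0-t)-\sigma(y_t+t_0-t-1).
\]
This difference is $1$ for $t<t_0$, is $y_{t_0}$ for $t=t_0$, and is $0$ for $t>t_0$. The fourth layer sums it over time in a unit with recurrent weight one. At time $T$ that unit holds $t_0-1+y_{t_0}$, and the feature is an affine function of this number. We list the pairs $\bm k_t$ first in their layer. As $d_s$ is even, each pair then lies within one block.

All other units have zero recurrent weights. For internal nodes, only the values at time $T$ matter. Under (i), evaluate side by side the nodes at the same distance from the root, starting with the farthest. This takes $h+1$ stages. Under (ii), evaluate the nodes one at a time in depth-first order, and keep one partial sum for each of the at most $h$ ancestors of the current node. In both cases affine maps are absorbed into the next layer, and unused layers copy the result $F$. The output layer returns $\sigma(F+U)-\sigma(F-U)-\sigma(U)$, which lies in $[-U,U]$ for all real inputs and all times.
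\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}
Write $f=g(y)$ with $y=(\psi_1,\dots,\psi_m)\in[0,1]^m$. We use a multiscale piecewise polynomial expansion with rounded coefficients, as in \cite{siegel} and \cite{yang}. Cell boundaries are handled by $m+1$ shifted grids, a device familiar from Kolmogorov's superposition theorem. Fix an integer $J\ge0$, to be chosen in Step 4.

\paragraph{Step 1: expansion with bounded integer coefficients.}
For $0\le r\le m$ put $y^r_i=2^Jy_i+r/(m+1)\in[0,2^{J+1})$. For each level $0\le j\le J+1$, write
\[
2^{j-J-1}y^r=\nu+u,\qquad \nu\in\{0,\dots,2^j-1\}^m,\quad u\in[0,1)^m.
\]
For fixed $r$, the index $\nu$ labels nested cubic cells $\Omega$ of side $2^{1-j}$, with local coordinate $u$. For a polynomial $\Pi$, let $\|\Pi\|_\Omega$ be the $\ell^1$ norm of its coefficients in $u$. This norm is submultiplicative and bounds $|\Pi|$ on $\Omega$. If $\Omega'$ is the parent of $\Omega$, then $\|\Pi\|_\Omega\le\|\Pi\|_{\Omega'}$, because each coordinate of the parent is $u_i/2$ or $(u_i+1)/2$.

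For each cell meeting $[0,1]^m$, choose a point $y_\Omega$ in the intersection. Let $G_\Omega$ be the Taylor polynomial of $g$ of degree $k$ at that point. Taylor's theorem gives, for $|\alpha|\le k$,
\begin{equation}\label{eq:taylor}
|\partial^\alpha(g-G_\Omega)(y)|\le Um^{\omega/2}\|y-y_\Omega\|_\infty^{\beta-|\alpha|}.
\end{equation}
Let $M=\binom{m+k}{k}$ be the number of monomials. Expand $G_\Omega-G_{\Omega'}$ around $y_\Omega$. Both $\|y_\Omega-y_{\Omega'}\|_\infty$ and $\|y_i-y_{\Omega,i}\|_\Omega$ are at most $2^{2-j}$, so \eqref{eq:taylor} yields
\[
\|G_\Omega-G_{\Omega'}\|_\Omega\le MUm^{\omega/2}2^{(2-j)\beta}.
\]
At level zero, $\|G_\Omega\|_\Omega\le4^kU$. Put $\eta_j=U2^{-j\beta}/M$, and define recursively
\[
\Pi_\Omega=\Pi_{\Omega'}+\eta_j\sum_{|\alpha|\le k}c_{r,j,\alpha}(\nu)u^\alpha,
\]
with $\Pi_{\Omega'}=0$ at level zero. The integers $c_{r,j,\alpha}(\nu)$ are obtained by rounding the coefficients of $(G_\Omega-\Pi_{\Omega'})/\eta_j$, and they are set to zero on cells that miss the cube. Then $\|\Pi_\Omega-G_\Omega\|_\Omega\le U2^{-j\beta}$. The preceding bounds show that all these integers have absolute value at most $B=\lceil1+2\cdot4^\beta M^2m^{\omega/2}\rceil$. Applying \eqref{eq:taylor} at level $J+1$, we see that
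\begin{equation}\label{eq:Fr}
F_r(y)=\sum_{j=0}^{J+1}\sum_{|\alpha|\le k}\eta_jc_{r,j,\alpha}(\nu)u^\alpha
\quad\text{satisfies}\quad |F_r-g|\le2Um^{\omega/2}2^{-J\beta}.
\end{equation}

\paragraph{Step 2: a partition of unity.}
Let $\delta=1/(3m+3)$. Let $S$ be the network of Lemma~\ref{lem:uni}(a) with tolerance $\delta$ and range $2^{J+1}+2$, and put
\[
\chi(x)=\sigma\big(S(x+1+\delta)-S(x+1-\delta)\big),\qquad 0\le x<2^{J+1}.
\]
Then $\chi(x)=1$ if the fractional part of $x$ lies in $[1-\delta,1)$, and $\chi(x)=0$ if it lies in $[\delta,1-2\delta]$. Thus, modulo one, $\chi$ vanishes outside an open arc of length $1/(m+1)$. For each $i$, at most one $r$ has $\chi(y_i^r)\ne0$. Hence at least one of the $m+1$ numbers $a_r=\sigma(1-\sum_i\chi(y^r_i))$ equals one. The weights
\[
w_r=\sigma\Big(1-\sum_{r'<r}a_{r'}\Big)-\sigma\Big(1-\sum_{r'\le r}a_{r'}\Big)
\]
therefore satisfy $0\le w_r\le a_r$ and $\sum_rw_r=1$. If $w_r>0$, every $y_i^r$ has fractional part below $1-\delta$. It follows that $u_i\le1-\delta2^{-J-1}$ for every $i$ and every level of grid $r$.

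\paragraph{Step 3: the formula.}
We approximate each term $\eta_jw_rc_{r,j,\alpha}(\nu)u^\alpha$ of $\sum_rw_rF_r$. When $w_r>0$, Lemma~\ref{lem:uni}(a) with tolerance $\delta2^{-J-1}$ computes $\nu$, and hence $u$, exactly. Regard $c_{r,j,\alpha}$ as a function of the address $2^{-jm}\sum_i2^{j(i-1)}\nu_i\in[0,1]$. Its piecewise linear interpolant is $2B2^{jm}$-Lipschitz. A \emph{table node} approximates this interpolant within $1/4$, using Lemma~\ref{lem:uni}(c). Adding $B+1/4$ and applying Lemma~\ref{lem:uni}(a) with tolerance $1/2$ then gives $c_{r,j,\alpha}(\nu)+B$ exactly.

Clip the computed values of $c_{r,j,\alpha}(\nu)/B$ and $u_i$ to $[-1,1]$. Each term is now $\eta_jB$ times a product of at most $k+2$ computed factors in $[-1,1]$. This also holds when $w_r=0$, since the product then vanishes. Multiply the factors successively by means of $xx'=\{(x+x')/2\}^2-\{(x-x')/2\}^2$, using Lemma~\ref{lem:uni}(b) with accuracy $\zeta$ and clipping each result to $[-1,1]$. The total error over all terms is at most
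\[
2(k+1)(m+1)BU\zeta/(1-2^{-\beta}).
\]
Choose $\zeta$ so that this equals $U2^{-J\beta}$. By \eqref{eq:Fr}, the resulting formula is within $3Um^{\omega/2}2^{-J\beta}$ of $f$.

Its height is bounded by a number $h$ depending only on $\beta$. Assign each node to the level of the term that contains it, and assign the root to level zero. For fixed $\beta$, the number of nodes per level, $B$ and $2^{-J\beta}/\zeta$ are bounded by polynomials in $m$. So there is $K=C_1^m$, with $C_1$ depending only on $\beta$ and as large as we wish, with the following two properties. Each level has at most $K$ nodes. A budget $W,\ell\ge c_0$ suffices for any node of level $j$ whenever
\begin{equation}\label{eq:budget}
W^{\ell/c_0}\ge K2^{J(\beta+1)}\qquad\text{and}\qquad W^2\ell^2\log W\ge K2^{jm}.
\end{equation}

\paragraph{Step 4: allocating width and depth.}
Let $J$ be the largest integer with $K^{20}2^{(J+1)m}\le V_0$. If $J<0$, then $V_0^{1/m}<2C_1^{20}$ and $\phi=0$ proves the theorem. Otherwise put $R=\max\{d,L\}$. Since $V_0\le R^5$, we have $R\ge K^4$, $2^{J+1}\le R^5$ and $K2^{J(\beta+1)}\le R^{5\beta+6}$. Define
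\[
R_j=\big\lceil R\,2^{(j-J-1)/2}/(32K)+R^{1/2}\big\rceil.
\]
For large $C_1$, these numbers satisfy $K\sum_jR_j\le R/8+2K(J+2)R^{1/2}\le R/4$.

If $d\ge L$, give the nodes of level $j$ the budget $W=R_j$, $\ell=\lfloor(L-1)/(h+1)\rfloor$. Lemma~\ref{lem:sim}(i) applies. For large $n_\beta$ we have $\ell\ge2c_0(5\beta+6)$, so the first inequality of \eqref{eq:budget} holds.

If $L>d$, use $W=\lfloor d/4\rfloor$, $\ell=R_j$. For large $n_\beta$, Lemma~\ref{lem:sim}(ii) applies. The first inequality holds for large $C_1$, because $W^{\ell/c_0}\ge2^{\sqrt R/c_0}$.

In both cases,
\[
W^2\ell^2\log W\ge\frac{V_0\,2^{j-J-1}}{C_\beta K^2}\ge\frac{K^{18}2^{jm}}{C_\beta}\ge K2^{jm},
\]
where $C_\beta$ does not depend on $C_1$. Thus the clipped formula belongs to $\F$, and clipping does not increase the error. By the maximality of $J$, $2^{-J\beta}\le(4C_1^{20})^\beta V_0^{-\beta/m}$. \qed

\section{Proof of the Estimation Error Bounds}\label{app:est}
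\subsection{Covering and Shattering}
The first lemma refines the layerwise partition argument of \cite{bartlett}. We use the following consequence of Warren's theorem \citep[Corollary 2.1]{goldberg}: any $s$ polynomials of degree at most $\Delta$ in $p$ real variables take at most $(8e\Delta s)^p$ sign patterns in $\{-1,0,1\}^s$. The cited bound is $(8e\Delta s/p)^p$ for $s\ge p$, and our form follows by listing each polynomial $p$ times.

\begin{lemma}[Covering]\label{lem:cover}
Let $d\ge\din$ and fix $n$ input sequences. Consider the networks \eqref{eq:net}, now with arbitrary constant initial states $\bm h_{0,l}$, whose time-$T$ outputs on these sequences lie in $[-U,U]$. For $0<\delta\le U$, put $\Lambda=\log(2ndLTU/\delta)$. The set of output vectors has a $\delta$-cover in the maximum norm, with centers in the set, whose log-cardinality is at most
\[
Cd^2L\min\big\{L\Lambda+T\min(d_s,\Lambda),\ dLT+\Lambda\big\}.
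\]
\end{lemma}

\begin{proof}
There are $p\le6d^2L$ parameters, including the initial states. Treat the layer with weights $\bm W_f$ as layer $L+1$, with zero recurrent matrix. Once every unit is declared on or off, all pre-activations and the output are polynomials in the parameters, of degree at most $T+L+2\le e^\Lambda$.

Split time into consecutive segments of length $\tau=\lceil\Lambda/d_s\rceil$, the last possibly shorter. Tile $(j,l)$ consists of the units of layer $l$ at the times in segment $j$. We partition the parameter space in rounds. After round $r$, the signs of the pre-activations in all tiles with $j+l\le r$ will be constant on each cell, for all $n$ inputs.

Consider a cell before round $r$, and a tile with $j+l=r$. On this cell, the states in tiles $(j-1,l)$ and $(j,l-1)$ are fixed polynomials. Because $\bm W_{h,l}$ is block diagonal, the polynomial giving a pre-activation in tile $(j,l)$ is determined by the on/off pattern of its own block at the earlier times of the segment. There are at most $2^{d_s(\tau-1)}\le e^\Lambda$ such patterns. Over all inputs and units this gives at most $ndT(L+1)e^\Lambda\le e^{2\Lambda}$ candidate polynomials. Split the cell according to the signs of all the candidates. By induction on time within each segment, these signs determine the actual ones. The number of cells grows by a factor of at most $(8e^{1+3\Lambda})^p$.

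There are $L+\lceil T/\tau\rceil$ rounds. In one more round, split each cell by comparing the $n$ outputs with the points of $\delta\mathbb Z\cap[-U,U]$. Two output vectors in $[-U,U]^n$ from the same final cell differ by at most $\delta$. The logarithm of the number of cells is at most $Cp\Lambda(L+T/\tau)$, and $\Lambda/\tau\le\min(d_s,\Lambda)$. This is the first bound.

The second is the argument of \cite{goldberg}. With $\Sigma=dT(L+1)$, use a single round that lists all $2^\Sigma$ on/off patterns for each input. It involves at most $n2^\Sigma(\Sigma+3U/\delta)$ polynomials, and so gives at most $\exp\{Cp(\Sigma+\Lambda)\}$ cells.
\end{proof}

The use of a chaotic recurrence to read the digits of a weight appears in \cite{koiran}. Here one block reads any of about $d^2L$ numbers stored in the layers below it.

\begin{lemma}[Shattering]\label{lem:shatter}
For an admissible architecture there are $n\ge cV_T$ and sequences $\bm X^0,\dots,\bm X^n$ in the cube with the following property. For every $S\subseteq\{1,\dots,n\}$ and $0<u\le1$, some $\phi\in\F$ satisfies $\phi(\bm X^j)=u\,1\{j\in S\}$ for $0\le j\le n$.
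\end{lemma}

\begin{proof}
We use only the first input coordinate, written $x_t$, and set the others to zero. Since $d^2L\log d_s\le V_0$, it suffices to give one construction with $n\ge cV_0$ and another with $n\ge cd^2L(T-1)\log d_s$.

For the first, let $n=\lfloor V_0/(4c_0)\rfloor$, and let $\bm X^j$ have $x_T=j/n$. Any labels in $\{0,1\}$ have an $n$-Lipschitz interpolant. By Lemma~\ref{lem:uni}(c), a network with zero recurrent matrices computes a value $F$ within $1/4$ of the label. The output layer returns $u\{\sigma(2F-1/2)-\sigma(2F-3/2)\}$, which always lies in $[0,u]$.

For the second, put $b=\min\{d_s,d/2\}\ge2$, $\mu=\lfloor\log_2b\rfloor$ and $M=\lfloor d^2L/(32c_0)\rfloor$. Choose distinct numbers $\alpha_1,\dots,\alpha_M,\zeta_1,\dots,\zeta_\mu$ in $(0,1]$. For $1\le a\le M$, $2\le s\le T$ and $1\le i\le\mu$, consider the sequence with $x_1=\alpha_a$, $x_s=\zeta_i$ and zeros elsewhere. There are $M(T-1)\mu$ such sequences. Let $\bm X^0=\bm 0$.

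Given labels, let $e_{a,s}<2^\mu\le b$ be the integer whose $i$th binary digit is the label of $(a,s,i)$. The map $Z_b$ sends each interval $I_e=(e/b,(e+1)/b)$ onto $(0,1)$. By backward induction there is $\theta_a\in(0,1)$ whose iterates satisfy $Z_b^{s-1}(\theta_a)\in I_{e_{a,s}}$ for $2\le s\le T$. Only finitely many iterates are involved, so those in $I_e$ lie in a closed interval $I'_e\subset I_e$. Choose continuous piecewise linear functions as follows:
\begin{itemize}
\item $G_1(\alpha_a)=\theta_a$, and $G_1(0)=G_1(\zeta_i)=0$;
\item $G_2(\zeta_i)=2i$, and $G_2(0)=G_2(\alpha_a)=0$;
\item $G_3=0$ on $[0,1]$, and $G_3$ equals the $i$th binary digit of $e$ on $2i+I'_e$.
\end{itemize}
The first two need at most $M+\mu+1$ breakpoints, and the third at most $2b\mu+1\le2d^2$. If $n_\beta\ge64c_0$, Lemma~\ref{lem:uni}(d) represents each with width $d/2$ and depth $\lfloor L/3\rfloor$.

The network first computes $G_1(x_t)$ and $G_2(x_t)$ side by side at every time. The next layer copies $G_2(x_t)$ and uses $b$ units of one block to hold
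\[
\big(\sigma(y_t-e/b)\big)_{0\le e<b},\qquad y_t=Z_b(y_{t-1})+G_1(x_t),\quad y_0=0.
\]
This is a valid recurrence, because $Z_b(y_{t-1})$ is a linear function of the previous state of these units. The first unit holds $y_t=Z_b^{t-1}(\theta_a)$. The following layers compute $G_3(y_t+G_2(x_t))$. This is the required label at time $s$ and is zero at all other times. One more layer sums it over time to give $F$, and the output is $u\{\sigma(F)-\sigma(F-1)\}$. The input $\bm X^0$ gives zero. We have used $2\lfloor L/3\rfloor+2\le L$ layers, and the rest copy $F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}(i)}
In all three cases $\rho$ is nondecreasing, $\rho(av)\le a\rho(v)$ for $a\ge1$, and $\min\{v,1\}\le\rho(v)\le C\sqrt v$.

\paragraph{Step 1: symmetrization.}
We use an offset Rademacher process, as in \cite{liang}. Write $\xi=z-f_0(\bm X)$ and $g=\phi-f_0$, so that $|g|\le2U$. Let $\PN$ denote the sample mean. Suprema are over $\phi\in\F$; they are measurable because $\F$ is separable in the uniform norm on the cube. We have the identity
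\[
\|g\|^2=\{\|g\|^2-2\PN g^2\}+\PN(8\xi g-2g^2)+4\PN(g^2-2\xi g).
\]
At $\phi=\widehat f$, the last term has expectation at most $4\inf_\phi\|\phi-f_0\|^2+1/(8N)$, by \eqref{eq:erm}.

Let $\varepsilon_i$ be independent random signs, and let $\PN'$ refer to an independent sample. Since $\PN'-2\PN=\frac32(\PN'-\PN)-\frac12(\PN'+\PN)$, symmetrization gives
\[
\E\sup\{\|g\|^2-2\PN g^2\}\le\E\sup\PN(3\varepsilon g^2-g^2).
\]
Given the inputs, the $\xi_i$ are independent and centered. Conditional symmetrization gives
\[
\E\sup\PN(8\xi g-2g^2)\le2\,\E\sup\PN(8\varepsilon\xi g-g^2).
\]
Put $w=8|\xi|+12U$. The maps $a\mapsto3a^2$ and $a\mapsto8\xi_ia$ are $w_i$-Lipschitz on $[-2U,2U]$. By the contraction principle, each can be replaced by $a\mapsto w_ia$ without decreasing the expected supremum. The offset does not affect this. Indeed, for a $w_i$-Lipschitz map $\varphi$, any functional $F$ and $g_i=g(\bm X_i)$,
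\[
\sup_{g,g'}\{\varphi(g_i)-\varphi(g_i')+F(g)+F(g')\}\le\sup_{g,g'}\{w_i(g_i-g_i')+F(g)+F(g')\}
\]
by symmetry in $g,g'$, and one applies this to each sign in turn. Therefore
\begin{equation}\label{eq:offset}
\E\|\widehat f-f_0\|^2\le4\inf_\phi\|\phi-f_0\|^2+\frac1{8N}+3\,\E\sup\PN(\varepsilon wg-g^2).
\end{equation}

\paragraph{Step 2: reduction to a finite set.}
Condition on the inputs, and apply Lemma~\ref{lem:cover} with $n=N$ and $\delta=U/N$. Since $L\log T\le L\log L+T$, the cover has log-cardinality at most
\[
H=C\bar V_T\{1+\log N/\log(dLT)\}.
\]
Passing to the cover changes the last expectation in \eqref{eq:offset} by at most $U(\E w+4U)/N\le C(U+\kappa)^2/N$. If $H>N$, the theorem follows from $\|\widehat f-f_0\|^2\le4U^2$. So assume $v=H/N\le1$. It remains to bound $\Gamma=\E\max\PN(\varepsilon wg-g^2)$, where the maximum is over the cover.

\paragraph{Step 3: the three tail conditions.}
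Under (C), put $K=100(U+\kappa)$. Then $\E[e^{w/K}\mid\bm X]\le2$, and expanding in even moments gives $\E[e^{a\varepsilon w}\mid\bm X]\le e^{4K^2a^2}$ for $|a|\le1/(2K)$. With $\lambda=1/(4K^2)$, it follows that $\E[\exp\{\lambda(\varepsilon wg-g^2)\}\mid\bm X]\le1$. Jensen's inequality and summation over the cover give $\Gamma\le4K^2v$.

In the other two cases, condition on the whole sample and split the observations at a level $\tau$. Those with $w_i\le\tau$ contribute at most $\tau^2v/2$, by the same argument with $\lambda=2/\tau^2$. For the others, drop the offset and use the maximal inequality for finitely many Rademacher sums. After taking expectations,
\[
\Gamma\le\tau^2v/2+2U\big(2v\,\E[w^21\{w>\tau\}]\big)^{1/2}.
\]
Let $M_q=(\E w^q)^{1/q}\ge12U$ for $q\ge2$. The last expectation is at most $M_q^q\tau^{2-q}$. Taking $\tau=M_qv^{-1/(q+2)}$ gives $\Gamma\le M_q^2v^{q/(q+2)}$. Under (M), $M_q\le C(U+\kappa)$, which proves the claim. Under (E), $M_q\le C(U+\kappa)q$ for all $q\ge2$. The choice $q=\log(e^2/v)$ gives $v^{q/(q+2)}\le e^2v$, and hence $\Gamma\le C(U+\kappa)^2\rho(v)$. \qed

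\subsection{Proof of Theorem~\ref{thm:est}(ii)}
We place the noise on a set of small probability, in the spirit of the lower bounds of \cite{audibert}. Keep $n=\min\{N,\lceil cV_T\rceil\}$ of the sequences in Lemma~\ref{lem:shatter}, together with $\bm X^0$, and put $v=n/N$. Let $v\le p\le1$ and $\tau\ge1$. With probability $1-p$, set $(\bm X,z)=(\bm X^0,0)$. Otherwise draw $\bm X$ uniformly from $\bm X^1,\dots,\bm X^n$, and let $z=\pm\tau$ with an independent fair sign. Then $f_0=0$.

For $j\ge1$, let $N_j$ be the number of observations at $\bm X^j$, and let $S_j$ be the sum of their responses. Put $\nu=\E N_j=p/v\ge1$. Then $\E S_j^2=\nu\tau^2$ and $\E S_j^4\le(\nu+3\nu^2)\tau^4\le4\nu^2\tau^4$. By H\"older's inequality,
\[
\E|S_j|\ge(\E S_j^2)^{3/2}(\E S_j^4)^{-1/2}\ge\tau\sqrt\nu/2.
\]
Set $u=\min\{1,\tau/(4\sqrt\nu)\}$. In \eqref{eq:erm}, compare $\widehat f$ with the network of Lemma~\ref{lem:shatter} for $S=\{j:S_j>0\}$. Dropping the nonnegative terms $\widehat f(\bm X_i)^2$ gives
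\[
2\sum_{j=1}^nS_j\widehat f(\bm X^j)\ge\sum_{j=1}^n\{2u\,\sigma(S_j)-u^2N_j\}-\frac1{32}.
\]
As $S_j$ is symmetric, the right side has expectation at least $nu\tau\sqrt\nu/4-1/32$. This is at least $nu\tau\sqrt\nu/8$, because $u\tau\sqrt\nu\ge1/4$. By the Cauchy--Schwarz inequality, the left side has expectation at most $2(n\nu\tau^2)^{1/2}\{\E\sum_j\widehat f(\bm X^j)^2\}^{1/2}$. Hence
\[
\E\|\widehat f\|^2\ge\frac pn\,\E\sum_{j=1}^n\widehat f(\bm X^j)^2\ge\frac{pu^2}{256}\ge c\min\{p,\tau^2v\}.
\]
For (C), take $p=\tau=1$. For (E), take $p=\sqrt v$ and $\tau=\log(1+2/p)$, so that $\E e^{|z|}=3$. For (M), take $p=v^{q/(q+2)}$ and $\tau=p^{-1/q}$, so that $\E|z|^q=1$. In each case the assumption holds, and $\min\{p,\tau^2v\}\ge c\rho(v)$. Finally, $\rho(v)\ge c\rho(V_T/N)$. \qed

\section{Proof of the Prediction Error Bounds}\label{app:main}
Throughout this section, $s=\beta/m$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
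For the upper bound, combine Theorems~\ref{thm:approx} and~\ref{thm:est}(i). If $N\le\bar V_T^{8\beta+2}$, then $\log N\le C_\beta\log(dLT)$, so the term involving $\rho$ is at most $C_\beta\rho(\bar V_T/N)$. Otherwise its argument is at most $C\bar V_TN^{-1/2}\le C\bar V_T^{-4\beta}$. The term is then at most $C\bar V_T^{-2\beta}\le CV_0^{-2s}$.

For the lower bound, Theorem~\ref{thm:est}(ii) leaves only $\Err\gtrsim\bar V_0^{-2s}$ to be proved. In the rest of this proof, constants may depend on $\beta,m,U$. Let $n=\lceil a\bar V_0\rceil$, with $a\ge1$ to be chosen. Take $n$ grid points in $[0,1]^m$ with spacing of order $n^{-1/m}$, and place disjoint smooth bumps at them. For $u=cn^{-s}$, every vector in $\{-u,u\}^n$ is then interpolated by a member of $\mathcal H^\beta([0,1]^m,1)$.

Put these points in the last $m$ entries of $\bm X$, set all other entries to zero, and let $\bm X$ be uniform on the resulting $n$ sequences. The Varshamov--Gilbert lemma \citep[Lemma 4.7]{massart} gives at least $e^{n/8}$ sign vectors with pairwise Hamming distance at least $n/4$. We obtain $e^{n/8}$ targets in $\mathcal H_m$ at pairwise distance at least $u$ in $\|\cdot\|$.

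The sequences coincide before their last $T_0=\lceil m/\din\rceil\le m$ steps. On them, a member of $\F$ acts as a network of length $T_0$ with constant initial states. Apply Lemma~\ref{lem:cover} with length $T_0$ and $\delta=u/5$. Here $\Lambda\le C(1+\log a)\log(dL)$, so the cover has log-cardinality at most $C(1+\log a)\bar V_0$. For a large constant $a$, this is less than $n/8$. If every target were within $u/5$ of a member of $\F$, two targets would be within $2u/5$ of the same center, which is impossible. So some target $f_0$ has distance at least $u/5$ from $\F$. The noiseless response $z=f_0(\bm X)$ satisfies all three cases of Assumption~\ref{ass}. Thus $\Err\ge u^2/25\gtrsim\bar V_0^{-2s}$.

If $2\le d_s\le A$ and $L\le d^A$, then $\bar V_0\asymp V_0$ and $\bar V_T\asymp V_T\asymp d^2L(L\log d+T)$. This gives \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
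For fixed $T$ and $L\le d^A$, the quantities $V_0,\bar V_0,V_T,\bar V_T$ have the same order for any block size. Hence $\Err\asymp V_0^{-2s}+\rho(V_0/N)$. The first term decreases in $V_0$ and the second is nondecreasing. They balance at $V_0\asymp N_*^{1/(2s+1)}$ under (C) and (E), and at $V_0\asymp N^{1/(2s+1+4s/q)}$ under (M). These values are reached with $d_s=2$, fixed $L$ and suitable $d$.

For arbitrary depth, $\bar V_0\le V_0\log V_0$ and $V_T\ge V_0$. Under (E) this gives $\Err\gtrsim(V_0\log V_0)^{-2s}+\rho(V_0/N)$. Both terms have order $(\log N/N)^{2s/(2s+1)}$ at $V_0=(N/\log N)^{1/(2s+1)}/\log N$. Their monotonicity completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:long}]
Note that $\gamma_*=1/(4s+2)$. If $\gamma<\gamma_*$, the stated architecture has $V_0\asymp\bar V_T\asymp N^{1/(2s+1)}$, and Theorem~\ref{thm:main} gives the upper bound. For the lower bound, the model contains regression on $m$ uniformly distributed entries of $\bm X$, with a small H\"older ball and Gaussian noise of small fixed variance. There every estimator has worst-case risk at least of order $N^{-2s/(2s+1)}$ \citep{stone}.

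If $\gamma>\gamma_*$, the stated depth has order $N^{(1-\gamma)/(4s+1)}$, and $(1-\gamma)/(4s+1)<\gamma$. So $L\log L\lesssim T$ and $\bar V_T\asymp LT$. Theorem~\ref{thm:main} gives
\[
\Err\lesssim L^{-4s}+LT/N\asymp(T/N)^{4s/(4s+1)}.
\]
Conversely, every admissible architecture has $\bar V_0\le d^3L^2$, and hence $V_T\ge d^2LT\log2\ge T\bar V_0^{1/2}\log2$. Therefore
\[
\Err\gtrsim\bar V_0^{-2s}+\min\{1,\,T\bar V_0^{1/2}/N\}\ge(T/N)^{4s/(4s+1)}.
\]
The last inequality holds for $T\le N$: use the first term if $\bar V_0\le(N/T)^{2/(4s+1)}$, and the second term otherwise.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Audibert(2009)]{audibert} Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. \emph{Annals of Statistics} 37, 1591--1646.

\bibitem[Bartlett et al.(2019)]{bartlett} Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research} 20.

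\bibitem[Cai et al.(2026)]{cai} Cai, Y., Li, L., Huang, F. and Li, G. (2026). ParaRNN: An interpretable and parallelizable recurrent neural network for time-dependent data. arXiv:2605.02692.

\bibitem[Daubechies et al.(2022)]{daubechies} Daubechies, I., DeVore, R., Foucart, S., Hanin, B. and Petrova, G. (2022). Nonlinear approximation and (deep) ReLU networks. \emph{Constructive Approximation} 55, 127--172.

\bibitem[Fan et al.(2024)]{fan} Fan, J., Gu, Y. and Zhou, W.-X. (2024). How do noise tails impact on deep ReLU networks? \emph{Annals of Statistics} 52, 1845--1871.

\bibitem[Goldberg and Jerrum(1995)]{goldberg} Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 131--148.

\bibitem[Jiao et al.(2024)]{jiao} Jiao, Y., Wang, Y. and Yan, B. (2024). Approximation bounds for recurrent neural networks with application to regression. arXiv:2409.05577.

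\bibitem[Kidger and Lyons(2020)]{kidger} Kidger, P. and Lyons, T. (2020). Universal approximation with deep narrow networks. \emph{Conference on Learning Theory}.

\bibitem[Koiran and Sontag(1998)]{koiran} Koiran, P. and Sontag, E. D. (1998). Vapnik--Chervonenkis dimension of recurrent neural networks. \emph{Discrete Applied Mathematics} 86, 63--79.

\bibitem[Kuchibhotla and Patra(2022)]{kuchibhotla} Kuchibhotla, A. K. and Patra, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. \emph{Annals of Statistics} 50, 277--302.

\bibitem[Liang et al.(2015)]{liang} Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. \emph{Conference on Learning Theory}.

\bibitem[Lu et al.(2021)]{lu} Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis} 53, 5465--5506.

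\bibitem[Massart(2007)]{massart} Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

\bibitem[Nagler(2026)]{nagler} Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

\bibitem[Ou and B\"olcskei(2024)]{ou} Ou, W. and B\"olcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

\bibitem[Shen et al.(2022)]{shen} Shen, Z., Yang, H. and Zhang, S. (2022). Optimal approximation rate of ReLU networks in terms of width and depth. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 157, 101--135.

\bibitem[Siegel(2023)]{siegel} Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{Journal of Machine Learning Research} 24.

\bibitem[Song et al.(2023)]{song} Song, C. H., Hwang, G., Lee, J. H. and Kang, M. (2023). Minimal width for universal property of deep RNN. \emph{Journal of Machine Learning Research} 24.

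\bibitem[Stone(1982)]{stone} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10, 1040--1053.

\bibitem[Yang(2025)]{yang} Yang, Y. (2025). On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. \emph{Applied and Computational Harmonic Analysis}. arXiv:2409.00901.

\bibitem[Yarotsky(2017)]{yarotsky} Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 103--114.
\end{thebibliography}

\end{document}
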